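\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gr}{\mathrm{G}}
\newcommand{\Tr}{\mathrm{T}}
\newcommand{\Rs}{\mathcal{R}}

\title{A Constant Alphabet Suffices for Observability of Bounded-Degree Networks with Self-Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many values each agent of a network must be able to store so that suitably designed update rules make the network observable. We study digraphs with a self-loop at every vertex, the usual model of multi-agent systems. The known general designs are linear, and with one sensor their alphabets have at least as many symbols as there are agents. For linear rules, nearly this many are needed even on binary trees. We prove that nonlinear rules remove the dependence on the number $n$ of agents. If the in-degree is at most $\Delta$, then $\Delta^{O(1)}$ symbols suffice for observability from any prescribed sensor set that all vertices can reach. If the digraph is also strongly connected, one network with $\Delta^{O(1)}$ symbols is observable from every single vertex. The rules are explicit and reversible, and the observation time is $n^{O(\log\Delta)}$. The main tool is a one-way counter with cells of constant size that works from every initial state and erases nothing. Without a degree bound, the worst-case alphabet size for a prescribed sensor set is shown to be $(\log n)^{1+o(1)}$. Finally, we show that the self-loop assumption cannot be dropped from the constant-alphabet theorem.
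\end{abstract}

\section{Introduction}
Let $\Gr=(\mathrm V,\mathrm E)$ be a digraph with $n\ge2$ vertices, and let $\mathbf N_v$ be the set of in-neighbors of $v$. A \emph{$q$-valued network on $\Gr$} is an iteration
\begin{equation}\label{eq-net}
x_v[t+1]=f_v\big((x_u[t])_{u\in\mathbf N_v}\big),\qquad v\in\mathrm V,
\end{equation}
in which all variables range over one alphabet $A$ of size $q\ge2$. The variable $x_v$ is the entire memory of agent $v$, and all $q^n$ initial states are allowed. We call $\Gr$ the \emph{interaction digraph} of (\ref{eq-net}) if every $f_v$ depends essentially on all its arguments. The network is \emph{reversible} if $x[t]\mapsto x[t+1]$ is a bijection.

\begin{definition}
Network (\ref{eq-net}) is observable from a sensor set $S\subseteq\mathrm V$ within time $\tau$ if the values $x_v[t]$ with $v\in S$ and $0\le t\le\tau$ determine $x[0]$. It is observable from $S$ if this holds for some $\tau$.
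\end{definition}

In a multi-agent system every agent can read its own state, so that $v\in\mathbf N_v$ for all $v$. Such digraphs will be called \emph{looped}. Self-loops are not counted in the in-degree of a looped digraph.

\subsection{Background and Motivations}
Building on Weiss and Margaliot \cite{WM}, Zhu, Lu, Ho and Cao \cite{ZLHC} described the structurally observable graphs (SOGs), on which every Boolean network is observable. These digraphs split into paths that end at sensors and along which each vertex is the only in-neighbor of the next. One application given in \cite{ZLHC} is that an SOG carries an observable network over any finite field, however small. In a looped digraph, however, all such paths are trivial, so it is an SOG only if every vertex is a sensor. Setting some weights to zero, as proposed in \cite{ZLHC}, still requires a cover by $|S|$ disjoint paths. A binary tree has no such cover unless it has as many sensors as leaves.

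When the rules may be designed, much weaker conditions suffice, at the price of a large alphabet. Over the real numbers, Lin's theorem \cite{Lin} shows that a looped digraph carries an observable linear system as soon as every vertex has a path to a sensor. Sundaram and Hadjicostis \cite{SH} proved this over finite fields, using a field at least as large as the largest tree of a spanning forest. For one sensor this means $q\ge n$. They also studied how every agent can learn the initial values of the others, again over a large field \cite{SH09}.

Bridoux, Gadouleau and Theyssier \cite{BGT} call a reversible network \emph{expansive} if it is observable from every single vertex. They proved that such a network exists over some alphabet exactly when $\Gr$ is strongly connected and can be covered by disjoint cycles. Their design is linear and requires $q\ge(n^3+n^2+4)/2$. Using stars of growing degree, they also showed that no fixed alphabet serves all these digraphs. Designs over fixed alphabets are known for particular families, such as cycles of cycles \cite{BGT} and the sparse maximum-period networks of \cite{ABG,CSCS}.

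Thus the general designs ask each agent to store at least $\log_2n$ bits, even if it has only two neighbors. It is natural to ask whether this cost belongs to observability itself or only to linear rules. In other words, can agents of one fixed memory size form an observable network on an arbitrarily large prescribed sparse digraph?

\subsection{Contributions of This Paper}
For looped digraphs the answer is affirmative. The results are as follows.
\begin{itemize}
\item[(1)] On every looped digraph of in-degree at most $\Delta$, Lin's reachability condition is sufficient over an alphabet of size $\Delta^{O(1)}$, independent of $n$. For fixed $\Delta$ the observation time is polynomial in $n$ (Theorem \ref{thm-main}(a)). Linear rules need $\Omega(n/\log n)$ symbols already for $\Delta=2$ (Theorem \ref{thm-linear}).
\item[(2)] Every strongly connected looped digraph of in-degree at most $\Delta$ is the interaction digraph of an expansive network with $\Delta^{O(1)}$ symbols (Theorem \ref{thm-main}(b)). For these digraphs this replaces the cubic bound of \cite{BGT} by a function of the degree.
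\item[(3)] On arbitrary looped digraphs, $O(\log n\,(\log\log n)^2)$ symbols suffice for both tasks (Theorem \ref{thm-all}). For a prescribed sensor set, $(1-o(1))\ln n$ symbols can be necessary (Theorem \ref{thm-star}). The worst-case memory for that task is therefore $(1+o(1))\log_2\log_2n$ bits per agent.
\item[(4)] If some self-loops are missing, no fixed alphabet suffices, even for strongly connected digraphs that have degree two and are covered by disjoint cycles (Theorem \ref{thm-noloop}).
\end{itemize}

Section \ref{sec-example} explains why linear rules fail, and Section \ref{sec-main} states the main theorems. Section \ref{sec-reduce} reduces them to a problem on trees, which is solved in Section \ref{sec-design}. Section \ref{sec-further} examines the hypotheses. One combinatorial proof is deferred to the Appendix.

{\bf Notations:}
\begin{itemize}
\item[(1)] $\F_4=\{0,1,\omega,\omega^2\}$, where $1+\omega+\omega^2=0$. Since $\omega^3=1$, the power $\omega^z$ is defined for $z\in\F_3$.
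\item[(2)] $W$ is a nonzero finite-dimensional vector space over $\F_4$.
\item[(3)] $H:=\lfloor\log_2n\rfloor+1$. All implied constants are absolute.
\item[(4)] Trajectories of a reversible network are periodic, and periodic sequences are indexed by $t\in\mathbb Z$. A period need not be the least period. The shift $\sigma$ acts by $(\sigma g)[t]=g[t+1]$.
\item[(5)] In an in-tree the arcs go from children to parents, and $\rho$ denotes the root.
\end{itemize}

\section{A Motivating Example: Linear Rules on a Tree}\label{sec-example}
Call network (\ref{eq-net}) \emph{affine} if $A$ is an abelian group and every $f_v$ is a homomorphism plus a constant. This covers linear networks over finite fields, including those with vector states. The following bound is a form of the familiar obstruction that a small field has too few eigenvalues; compare \cite{SH,BGT}.

\begin{theorem}\label{thm-linear}
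Let $\Gr$ be a looped in-tree with $L$ leaves, possibly with additional arcs that leave the root. If an affine $q$-valued network on $\Gr$ is observable from the root, then $L\le q\log_2q$.
\end{theorem}
\begin{proof}
The constants cancel in differences of trajectories, so we may drop them. Observability then means that only the zero trajectory vanishes identically at $\rho$. This property is unchanged if the terms containing $x_\rho$ are deleted from the other rules. After the deletion each leaf is autonomous.

Take a prime $p$ dividing $q$ and restrict the network to the subgroup $\{a\in A:pa=0\}\cong\F_p^{\kappa}$, where $p^\kappa\le q$. The restricted network is observable and $\F_p$-linear. Hence the dual of its state space is generated, as an $\F_p[\sigma]$-module, by the $\kappa$ coordinates of the root. Since $\F_p[\sigma]$ is a principal ideal domain, every submodule also has $\kappa$ generators.

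The coordinates of the leaves span a direct sum of $L$ submodules of dimension $\kappa$. Each summand has a quotient $\F_p[\sigma]/(\varphi)$ with $\varphi$ monic, irreducible and of degree at most $\kappa$. As the sum has $\kappa$ generators, one $\varphi$ can serve at most $\kappa$ leaves. There are at most $p^\kappa$ such polynomials, because $\varphi\mapsto\sigma^{\kappa-\deg\varphi}\varphi$ is injective on them. Thus $L\le\kappa p^\kappa\le q\log_2q$.
\end{proof}

A complete binary tree has $L=(n+1)/2$, so affine rules need $(1-o(1))\log_2n$ bits per agent. Adding arcs from the root to the leaves gives a strongly connected example of in-degree two.

\begin{remark}
An obvious nonlinear plan is to let every vertex listen to its children in turn, under the control of a slow clock. The difficulty is that the clock is part of the state. It cannot be initialized, and its own initial content has to be observed. An ordinary counter overwrites its carries and a message buffer overwrites its last message, so both lose part of $x[0]$. In a tree there is also no feedback by which the sensor could clear the memory it has already read. A similar constraint, computing in memory that is already full, is studied in catalytic computation \cite{Cat}.
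\end{remark}

\section{Observable Networks over Small Alphabets}\label{sec-main}
The following theorem is the main result.

\begin{theorem}\label{thm-main}
Let $\Delta\ge2$, and let $\Gr$ be a looped digraph with $n$ vertices and in-degree at most $\Delta$.
\begin{itemize}
\item[(a)] If every vertex has a path to $S\subseteq\mathrm V$, then $\Gr$ is the interaction digraph of a reversible network that is observable from $S$.
\item[(b)] If $\Gr$ is strongly connected, then it is the interaction digraph of a reversible network that is observable from every single vertex.
\end{itemize}
In each case the alphabet depends only on $\Delta$ and has size $\Delta^{O(1)}$, and the network is observable within time $n^{O(\log\Delta)}$.
\end{theorem}

\begin{theorem}\label{thm-all}
Statements (a) and (b) hold for all looped digraphs with $n\ge3$ vertices, with an alphabet of size $O(\log n\,(\log\log n)^2)$ and observation time $n^{O(\log\log n)}$.
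\end{theorem}

The conditions in (a) and (b) are necessary over every alphabet, since a vertex without a path to $S$ has no influence on $S$. A set can be reached from all vertices exactly when it meets every strongly connected component that no arc leaves. This solves the minimum sensor problem for designed rules.

\begin{corollary}
For a looped digraph of in-degree at most $\Delta$, where $\Delta\ge2$, the least number of sensors over all alphabets and all rules is the number of strongly connected components that no arc leaves. It is attained with $\Delta^{O(1)}$ symbols.
\end{corollary}

\begin{remark}
As in \cite{SH,BGT}, the rules may differ between vertices, they are chosen with knowledge of $\Gr$ (and of $S$ in part (a)), and the observer knows them. The constants are large and have not been optimized. For $\Delta\le3$ the proof of Theorem \ref{thm-main}(a) uses $16\cdot3^{1024}$ symbols. The advantage over linear designs is therefore asymptotic.
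\end{remark}

\section{Reduction to a Design Problem on Trees}\label{sec-reduce}
\subsection{Periodic Sequences}
For odd $m$, let $\Rs_m$ be the class of sequences, with values in $\F_4$ or in a vector space over $\F_4$, that have period $2^\nu m$ for some $\nu\ge0$. We shall often use that
\begin{equation}\label{eq-int}
(\sigma-1)y\in\Rs_m\quad\Longrightarrow\quad y\in\Rs_m .
\end{equation}
Indeed, if $(\sigma-1)y$ has period $P$, then $\sigma^Py-y$ is constant, so $y$ has period $2P$ in characteristic two.

Every periodic sequence $g$ has a period of the form $2^\nu mb$ with $b$ odd. Put
$$\Pi_mg:=\sum_{j=0}^{b-1}\sigma^{j2^\nu m}g\ \in\Rs_m .$$
Multiplying $b$ by an odd number repeats each term an odd number of times, and increasing $\nu$ permutes the terms. Hence $\Pi_mg$ does not depend on the chosen period. The map $\Pi_m$ is linear, commutes with $\sigma$ and fixes $\Rs_m$. A factor that lies in $\Rs_m$ can be pulled out of $\Pi_m$.

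\subsection{Collectors}
We first isolate what is needed from a tree.

\begin{definition}
A collector on an in-tree consists of three parts.
\begin{itemize}
\item[(1)] A clock, which is a reversible network with states $c_v$ in a finite set $\mathcal C$, where each vertex reads only itself and its children.
\item[(2)] A bus, which has variables $y_v\in W$, external inputs $\xi_v\in W^2$ called payloads, and equations
$$y_v[t+1]=y_v[t]+g_v(c[t],y[t],\xi[t]).$$
The function $g_v$ involves $c$ and $\xi$ only at $v$ and its children, and $y$ only at the children.
\item[(3)] A readout $o=g_0(c_\rho,y_\rho,\xi_\rho)\in W$.
\end{itemize}
For fixed $c$, the functions $g_v$ and $g_0$ must be $\F_4$-affine in $(y,\xi)$. Among the periodic solutions $(c,y,\xi)$ whose payloads lie in $\Rs_1$, the sequence $o$ must determine the solution. The collector has period $P$ if every trajectory of its clock does.
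\end{definition}

\begin{lemma}\label{lem-assemble}
Let $\Gr$ be looped. Suppose that every in-tree contained in $\Gr$ has a collector with the same $\mathcal C$, the same $W$ and the same even period $P$. Then statements (a) and (b) of Theorem \ref{thm-main} hold with $4|\mathcal C||W|$ and $4|\mathcal C||W|^6$ symbols, respectively, and with observation time $6nP\dim W$.
\end{lemma}
\begin{proof}
(a) Let each vertex outside $S$ choose an out-neighbor closer to $S$. This gives a spanning forest of in-trees with roots in $S$. Install a collector on each tree. Give each vertex two further variables $\beta_v,\eta_v\in\F_2$ with
\begin{equation}\label{eq-bits}
\beta_v[t+1]=\beta_v[t],\quad \eta_v[t+1]=\eta_v[t]+\sum_{u\in\mathbf N_v}\beta_u[t],
\end{equation}
and let $\xi_v$ be an injective encoding of $(\beta_v,\eta_v)$ in $W^2$. The state of $v$ is $(c_v,\beta_v,\eta_v,y_v)$. All rules use only arcs of $\Gr$, and (\ref{eq-bits}) makes every arc essential.

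The network is reversible. Indeed, $(c,\beta,\eta)$ is autonomous and reversible, and $y[t]$ is then recovered from $y[t+1]$ by starting at the leaves. The payloads have period $2$, and each readout is a function of the state of a sensor. So the network is observable from $S$.

To bound the time, fix a trajectory of $(c,\beta,\eta)$. It has period $P$. The map $y[0]\mapsto y[P]$ is affine and block triangular, with identity blocks on the diagonal. In homogeneous coordinates it is $I+N$ with $N^{n+1}=0$. Choose $\nu$ with $n<2^\nu\le2n$. Then $(I+N)^{2^\nu}=I+N^{2^\nu}=I$. All trajectories thus share the period $2^\nu P\le2nP$, and one such period of observations suffices.

(b) Choose a vertex $\rho$ and build the network of part (a) with $S=\{\rho\}$. Call it the first layer, and let $o$ be its readout. Choose also a spanning out-tree rooted at $\rho$, and let $p(v)$ be the predecessor of $v\ne\rho$ in it.

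Add variables $y'_v\in W$ and $b_v,b'_v\in W^2$. The $y'_v$ form a second copy of the bus, with the same clock, with payloads $b_v$, and with readout $o'$. The other variables obey
\begin{equation}\label{eq-broad}
\begin{aligned}
b'_v[t+1]&=b'_v[t]+i_v[t],\\
b_v[t+1]&=b_v[t]+b'_v[t]+i_v[t],
\end{aligned}
\end{equation}
where $i_\rho:=(o,o')$ and $i_v:=b_{p(v)}$ for $v\ne\rho$. Consequently
\begin{equation}\label{eq-back}
b_v[t]=b_v[t+1]-b'_v[t+1].
\end{equation}
From the state at time $t+1$ we recover the first layer at time $t$, then $b[t]$ by (\ref{eq-back}), then $y'[t]$ from the leaves upward, then all $i_v[t]$, and finally $b'[t]$. So the network is reversible. Its interaction digraph is still $\Gr$.

Suppose that two trajectories agree at a vertex $v$. For any $u$, the sequence $b_u$ determines $b'_u$ by (\ref{eq-back}), and $b'_u$ determines $i_u$ by (\ref{eq-broad}). Following the out-tree back from $v$, we find that the trajectories have the same $o$ and $o'$. In particular they have the same first layer $(c,\beta,\eta,y)$.

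Write $\delta$ for the difference of the two trajectories. Since $\delta i_\rho=0$, repeated use of (\ref{eq-int}) along the out-tree gives $\delta b_u\in\Rs_1$ for every $u$. Because the bus is affine, $(c,\,y+\delta y',\,\xi+\delta b)$ is a periodic solution of the collector. Its payloads lie in $\Rs_1$ and its readout is $o+\delta o'=o$. It must therefore equal $(c,y,\xi)$. Hence $\delta y'=0$ and $\delta b=0$, and (\ref{eq-back}) gives $\delta b'=0$.

Finally, suppose that the trajectories are known to agree at $v$ only on $[0,\tau]$, where $\tau=6nP\dim W$. Each step back along the out-tree loses at most one instant at either end. So $o$ and $o'$ agree on $[n,\tau-n]$, which contains at least $5nP\dim W$ instants. By the period bound in (a), the readouts $o$ agree at all times, and so do the first layers. Then $(\delta y',\delta b,\delta b')$ obeys a linear system of dimension $5n\dim W$ with $P$-periodic coefficients and output $\delta o'$. The Cayley--Hamilton theorem for its $P$-step map shows that $\delta o'$ vanishes at all later times. Being periodic, it vanishes identically, and the preceding paragraph applies.
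\end{proof}

\subsection{Mixers and Ranked Decoding}
A vertex of a collector must merge several sequences into one. We do this by modulation, as in frequency-division multiplexing. The carriers depend on the unknown initial state, so they have to be decoded too.

\begin{definition}
Let $m$ and $m'$ be odd with $m\mid m'$. An $(m,m')$-mixer with $s$ inputs is a set $\mathcal M$ of tuples $\mu=(\psi,\chi_1,\dots,\chi_s)$ of sequences in $\Rs_{m'}$, where $\psi$ takes values in $W$ and each $\chi_i$ in $\F_4\setminus\{0\}$, such that
\begin{itemize}
\item[(M1)] $\Pi_m\psi=0$ and $\Pi_m\chi_i=0$ for all $i$;
\item[(M2)] for $\mu\in\mathcal M$ and $W$-valued $g_1,\dots,g_s\in\Rs_m$, the sequence
$$\mu(g_1,\dots,g_s):=\psi+\sum_{i=1}^s\chi_ig_i$$
determines $\mu$ and $g_1,\dots,g_s$.
\end{itemize}
\end{definition}

If the periods had to increase along every arc, the observation time would be exponential in the depth of the tree. To avoid this we use vertex rankings \cite{IRV}. A \emph{ranking} of a forest assigns a positive integer $r(v)$ to each vertex so that every connected subgraph has exactly one vertex of largest rank. A forest with at most $n$ vertices has a ranking with values at most $H$. To obtain one, give the top rank in each tree to a vertex whose removal leaves pieces of at most half the size, and recurse.

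\begin{lemma}\label{lem-decode}
Let $r$ be a ranking of a rooted tree, and let $m_0\mid m_1\mid\cdots$ be odd. Give each vertex $v$ an operator $L_v\in\{1,\sigma-1\}$ and an $(m_{r(v)-1},m_{r(v)})$-mixer $\mathcal M_v$. Reserve one input of $\mathcal M_v$ for each child, and call the others free. Consider the equations
\begin{equation}\label{eq-tree}
L_vY_v=\mu_v\big((Y_u)_{u\text{ child of }v},\,\zeta_v\big),
\end{equation}
where $\mu_v\in\mathcal M_v$, the $Y_v$ are periodic, and the free inputs $\zeta_v$ lie in $\Rs_1$. Then $Y_\rho$ determines all $\mu_v$, $Y_v$ and $\zeta_v$.
\end{lemma}
\begin{proof}
We use induction on the number of vertices. Let $v$ be the vertex of largest rank and put $m=m_{r(v)-1}$. The mixers of all other vertices consist of sequences in $\Rs_m$. Working upward from the leaves with (\ref{eq-int}), we get $Y_u\in\Rs_m$ whenever $u$ is neither $v$ nor an ancestor of $v$. In particular all inputs of $v$ lie in $\Rs_m$. By (M1) we have $L_v\Pi_mY_v=0$, so $\Pi_mY_v$ is constant.

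We claim that $Y_\rho$ determines $Y_v$. Assume that $v\ne\rho$. Delete $v$ and its descendants to obtain a tree $\Tr'$, and declare the input reserved for $v$ to be free. Apply $\Pi_m$ to the equations at the vertices of $\Tr'$. The sequences $\Pi_mY_u$ solve (\ref{eq-tree}) on $\Tr'$ with the same $\mu_u$ and $\zeta_u$, and with the constant $\Pi_mY_v$ on the new free input. By induction, $\Pi_mY_\rho$ determines $\mu_u$, $\zeta_u$ and $\Pi_mY_u$ for all $u\in\Tr'$. If $u\in\Tr'$ is not an ancestor of $v$, this gives $Y_u$ itself.

Now descend from $\rho$ to $v$. At an ancestor $u$ for which $Y_u$ is known, the only unknown term of (\ref{eq-tree}) is $\chi Y_{u'}$, where $u'$ is the next vertex on the path. The sequence $\chi$ is known and never zero, so $Y_{u'}$ is determined. This proves the claim.

By (M2), the sequence $L_vY_v$ determines $\mu_v$, $\zeta_v$ and $Y_u$ for each child $u$ of $v$. Induction on the subtrees of these children finishes the proof.
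\end{proof}

\section{Design of the Update Rules}\label{sec-design}
\subsection{A Counter That Erases Nothing}
Let $e\ge1$ and $e<\ell\le e+3^e$, and put $N=3^e$. The counter $\mathsf K(e,\ell)$ has the registers $a_j$ for $1\le j<N$, $z_k$ for $e<k\le\ell$, and $u_k$ for $e<k<\ell$. They take values in $\F_3$ and obey
\begin{equation}\label{eq-counter}
\left\{\begin{aligned}
a_j[t+1]&=a_j[t]+a_{j-1}[t],\\
z_k[t+1]&=z_k[t]+w_{k-1}[t],\\
u_k[t+1]&=-u_k[t]+w_{k-1}[t].
\end{aligned}\right.
\end{equation}
Here $a_0:=1$, $w_e:=a_{N-1}$, and $w_k:=u_k(1-z_k^2)$ for $e<k<\ell$. Thus $w_k=u_k$ when $z_k=0$, and $w_k=0$ otherwise. Arrange the registers in the chain of \emph{cells}
$$a_1,\ \dots,\ a_{N-1},\ (z_{e+1},u_{e+1}),\ \dots,\ (z_{\ell-1},u_{\ell-1}),\ z_\ell .$$
The cell that contains $z_k$ is called \emph{digit} $k$. Each cell undergoes a permutation that depends only on the preceding cell, so the counter is reversible. Put $P_k:=2\cdot3^k$.

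\begin{lemma}\label{lem-counter}
For every initial state of $\mathsf K(e,\ell)$ and every $k$ with $e<k\le\ell$:
\begin{itemize}
\item[(1)] $z_k[t+P_{k-1}]-z_k[t]$ is a nonzero constant;
\item[(2)] digit $k$ and all earlier cells have period $P_k$;
\item[(3)] the sequence $z_k$ determines the trajectories of all earlier cells.
\end{itemize}
\end{lemma}
\begin{proof}
In $\F_3[\sigma]$ we have $\sigma^{P_k}-1=(\sigma-1)^{3^k}(\sigma+1)^{3^k}$. For $e\le k<\ell$ put $\gamma_k:=N-(k-e)$. Then $1\le\gamma_k\le3^k$, so
$$A_k:=\frac{\sigma^{P_k}-1}{(\sigma-1)(\sigma+1)^{\gamma_k}}$$
is a polynomial. We prove by induction that
\begin{equation}\label{eq-inv}
A_kw_k=1\qquad(e\le k<\ell),
\end{equation}
where the right side is the constant sequence. For $k=e$ we have $A_e=(\sigma-1)^{N-1}$, and $(\sigma-1)^{N-1}a_{N-1}=a_0=1$.

Let $e<k\le\ell$ and assume that $A_{k-1}w_{k-1}=1$. Write $P=P_{k-1}$ and $\gamma=\gamma_{k-1}$. From $(\sigma-1)z_k=w_{k-1}$ we obtain
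$$(\sigma^P-1)z_k=(\sigma+1)^\gamma A_{k-1}w_{k-1}=2^\gamma\ne0,$$
which is (1). If $k<\ell$, then $(\sigma+1)u_k=w_{k-1}$ and $\gamma\ge1$ give
$$(\sigma^P-1)u_k=(\sigma-1)(\sigma+1)^{\gamma-1}A_{k-1}w_{k-1}=0.$$
Thus $u_k$ has the same value at the times $t$, $t+P$ and $t+2P$, while $z_k$ vanishes at exactly one of them. Therefore
\begin{equation}\label{eq-fold}
(1+\sigma^P+\sigma^{2P})w_k=u_k .
\end{equation}
Since $A_k=A_{k-1}(\sigma+1)(1+\sigma^P+\sigma^{2P})$, we conclude that
$$A_kw_k=A_{k-1}(\sigma+1)u_k=A_{k-1}w_{k-1}=1.$$
This proves (\ref{eq-inv}) and (1). It also shows that digit $k$ has period $3P=P_k$. Together with $(\sigma^N-1)a_j=(\sigma-1)^Na_j=0$, this gives (2).

For (3), note that $z_k$ determines $w_{k-1}$. Suppose that $w_j$ is known for some $j>e$. Then (\ref{eq-fold}) gives $u_j$, hence $w_{j-1}=(\sigma+1)u_j$, and hence $z_j$ up to an additive constant. By (\ref{eq-inv}) there is a time at which $w_j\ne0$. At that time $z_j=0$, which fixes the constant. Finally, $w_e$ gives all $a_j$ by taking differences.
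\end{proof}

\begin{remark}
Lengthening a period by accumulating a sequence of nonzero sum is a standard device for triangular maps; see, e.g., \cite{KS}. In that setting a digit may read all lower digits. Here it reads one cell, so the carry must be stored in a register $u_k$ that is never cleared. The initial content of $u_k$ adds an alternating error, and each digit spends one factor $\sigma+1$ to absorb it. The cells $a_j$ supply a reserve of $3^e$ such factors.
\end{remark}

Fix $d\ge2$ and put $m_k:=3^{(k+1)d}$. For $k\ge1$, \emph{block} $k$ consists of the digits $kd+1,\dots,(k+1)d$. For a counter that contains block $k$, let $\theta:=(z_{kd+1},\dots,z_{(k+1)d-1})$ and
\begin{equation}\label{eq-chars}
\psi:=\omega^{z_{(k+1)d}},\qquad\chi_\alpha:=\omega^{\alpha\cdot\theta}\quad(0\ne\alpha\in\F_3^{d-1}).
\end{equation}

\begin{lemma}\label{lem-mixer}
As the trajectory of the counter varies, the tuples (\ref{eq-chars}) form an $(m_{k-1},m_k)$-mixer with $W=\F_4$ and $3^{d-1}-1$ inputs.
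\end{lemma}
\begin{proof}
The sequences (\ref{eq-chars}) lie in $\Rs_{m_k}$ and never vanish. Let $D=2^\nu3^{kd}$ with $\nu\ge1$. We claim that, for every $t$, the map
$$j\mapsto(z_{kd+1},\dots,z_{(k+1)d})[t+jD]$$
is a bijection from $\mathbb Z/3^d\mathbb Z$ to $\F_3^d$. It is well defined by Lemma \ref{lem-counter}(2). If $3^i$ is the largest power of three dividing $j-j'$ and $i<d$, then $(j-j')D$ is $P_{kd+i}$ times an integer prime to three. By Lemma \ref{lem-counter}(1), the two values of $z_{kd+i+1}$ differ. This proves the claim. A nontrivial character of $\F_3^d$ has sum zero, so (M1) follows.

For (M2), let $h=\psi+\sum_\alpha\chi_\alpha g_\alpha$ with all $g_\alpha\in\Rs_{m_{k-1}}$, and put $m=m_k/3$. The sum over $\alpha$ lies in $\Rs_m$, while $\Pi_m\psi=0$ by Lemma \ref{lem-counter}(1). Hence $\psi=h-\Pi_mh$. This determines $z_{(k+1)d}$, and then Lemma \ref{lem-counter}(3) determines $\theta$ and all $\chi_\alpha$. For large $\nu$ the $g_\alpha$ are constant along each progression $t+jD$, while $\theta$ takes every value there. Distinct characters are linearly independent, so all $g_\alpha[t]$ are determined.
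\end{proof}

\subsection{The Case of Bounded In-Degree}
A vertex of rank $k$ needs a counter with about $kd$ cells, which it cannot hold by itself. The next lemma spreads the counters over the tree.

\begin{lemma}\label{lem-place}
Every in-tree with at most $n$ vertices has a ranking $r$ with values at most $3H$, and a family of counters whose cells are placed on its vertices, such that:
\begin{itemize}
\item[(1)] each cell lies on the same vertex as the next cell of its counter, or on a child of that vertex;
\item[(2)] each vertex $v$ holds block $r(v)$ of some counter, called its own block, and each counter ends with the own block of some vertex;
\item[(3)] no vertex holds more than $64d$ cells.
\end{itemize}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Take $d=\lceil\log_3\Delta\rceil+7$. Then
\begin{equation}\label{eq-room}
3^{d-1}-1\ge\Delta+2+128d .
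\end{equation}
Apply Lemma \ref{lem-place} to an in-tree contained in $\Gr$. Each vertex receives at most $128d$ ternary registers. Add padding registers, which never change, until it has exactly $128d$. This defines a clock with $\mathcal C=\F_3^{128d}$ and period
$$P=2\cdot3^{(3H+1)d}=n^{O(\log\Delta)}.$$

Let $W=\F_4$, and let $\mu_v$ be the tuple (\ref{eq-chars}) of the own block of $v$. Define the bus by
\begin{equation}\label{eq-bus}
(\sigma-1)y_v=\mu_v\big((y_u)_{u\text{ child of }v},\,\zeta_v\big),
\end{equation}
and let the readout be $y_\rho$. The free inputs $\zeta_v$ are the two components of the payload, the constant $\omega^x$ for each padding register $x$ of $v$, and zeros. By (\ref{eq-room}) the mixer has enough inputs. The right side of (\ref{eq-bus}) has the required locality and is affine in $(y,\xi)$.

Suppose that the payloads lie in $\Rs_1$. By Lemmas \ref{lem-decode} and \ref{lem-mixer}, the readout determines all $y_v$, all payloads, all padding registers and all $\mu_v$. The tuple $\mu_v$ determines the last $z$-register of the own block of $v$. By Lemma \ref{lem-place}(2) we thus know the last cell of every counter, and Lemma \ref{lem-counter}(3) gives the other cells. So we have a collector, and Lemma \ref{lem-assemble} yields the theorem with at most $4^7\cdot3^{128d}=\Delta^{O(1)}$ symbols.
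\end{proof}

Algorithm \ref{alg} summarizes the design. It uses only graph searches, centroids and the explicit placement in the Appendix. For $\Delta\le n$ it writes down the rules, as formulas, in time polynomial in $n$.

\begin{algorithm}
\caption{Designing an observable network.}\label{alg}
\begin{algorithmic}[1]
\Require A looped digraph and a set $S$ that all vertices can reach; for part (b), a strongly connected looped digraph and $S=\{\rho\}$
\Ensure The rules $f_v$
\State Find a spanning in-forest with root set $S$
\State Rank each tree and place the counters (\ref{eq-counter}) by Lemma \ref{lem-place}
\State Pad every vertex to $128d$ ternary registers
\State Add the variables (\ref{eq-bits}) and the bus (\ref{eq-bus})
\State For part (b), add a second bus and the variables (\ref{eq-broad})
\end{algorithmic}
\end{algorithm}

\begin{remark}
The proof uses the degree bound only in the chosen forest. Theorem \ref{thm-main} therefore also applies to a dense looped digraph that has a suitable spanning in-forest with at most $\Delta$ children per vertex.
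\end{remark}

\subsection{The Case of Arbitrary In-Degree}
When the alphabet may grow slowly with $n$, the counters can be replaced by autonomous clocks of prime period. All clocks must have the same number of states, so we use pairs of primes with a common sum.

\begin{proof}[Proof of Theorem \ref{thm-all}]
By Chebyshev's estimate, $(X,2X]$ contains $\Omega(X/\log X)$ primes. Their pairwise sums take at most $2X$ values. Hence some $Q\le4X$ is the sum of $\Omega(X/\log^2X)$ pairs of distinct primes from this interval, and these pairs are disjoint. We can therefore choose an integer $X\ge55$ with $X=O(H\log^2H)$ and $2H$ distinct primes in $(X,2X]$ such that
$$p_k+p'_k=Q\qquad(1\le k\le H).$$
In this proof put $m_0=1$ and $m_k=m_{k-1}p_kp'_k$. Let $|\mathcal C|=Q$ and $W=\F_4^3$.

\emph{The mixer of rank $k$.} Let $c[t]$ follow a permutation of $\mathcal C$ with two cycles, of lengths $p_k$ and $p'_k$. Number the points of each cycle from $1$. For $1\le i\le4$, let $\chi_i$ be $\omega$ at the points numbered $2i-1$, $\omega^2$ at those numbered $2i$, and $1$ elsewhere. Call the points numbered $10,\dots,27$ code points, and let $\psi$ take distinct nonzero values at these $36$ points. Choose $\psi$ at point $9$ of each cycle so that its sum over that cycle is zero, and let $\psi=0$ elsewhere.

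We check that the tuples $(\psi(c),\chi_1(c),\dots,\chi_4(c))$ form an $(m_{k-1},m_k)$-mixer. If $D=2^\nu m_{k-1}$, then $c[t+jD]$ runs uniformly through its cycle as $j$ varies. On a cycle of odd length $p$, the sum of $\chi_i$ is $(p-2)+\omega+\omega^2=0$. This gives (M1).

For (M2), suppose that $(c,g)$ and $(\tilde c,\tilde g)$ give the same output. Let $D$ as above be a common period of the inputs. Fix $t$, and consider the time $t+jD$ with $j$ uniform modulo $p_kp'_k$. With probability at least $1-54/X>0$, both clocks are at points numbered above $27$. Hence $\sum_ig_i[t]=\sum_i\tilde g_i[t]$.

Next, $c$ is at a code point with probability at least $9/X$, while $\tilde c$ is at a point numbered at most $9$ with probability less than $9/X$. So at some time the first event occurs and the second does not. Then $\psi(c)=\psi(\tilde c)\ne0$, and the two clocks are at the same code point. They therefore agree at all times. When they are at point $2i-1$, the outputs differ by $(\omega-1)(g_i[t]-\tilde g_i[t])$, so $g_i[t]=\tilde g_i[t]$. This proves (M2). Note also that the sequence $\psi(c)$ determines $c$, because $c$ visits $18$ code points and at most one of their values can also be taken at point $9$ of its cycle, and at most one at point $9$ of the other cycle.

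\emph{The collector.} Given an in-tree $\Tr$, order the children of each vertex. Write $\mathrm{fc}(v)$ for the first child of $v$ and $\mathrm{ns}(v)$ for its next sibling. Let $\mathrm B$ be the tree on the same vertices in which the children of $v$ are $\mathrm{fc}(v)$ and $\mathrm{ns}(v)$, when they exist. Take a ranking $r$ of $\mathrm B$ with values at most $H$. Let $v$ carry the clock of rank $r(v)$, with tuple $\mu_v$. Define
$$h_v:=\mu_v(y_v,h_{\mathrm{ns}(v)},\xi_v),\qquad(\sigma-1)y_v=h_{\mathrm{fc}(v)},$$
where $h$ is zero at a vertex that does not exist. The readout is $h_\rho$. The quantities $h_v$ are not stored. Indeed, $h_{\mathrm{fc}(v)}$ is a function of the current variables of the children of $v$ in $\Tr$, and it is affine in $(y,\xi)$.

If $u=\mathrm{fc}(v)$, put $Y_u=y_v$ and $L_u=\sigma-1$. If $u$ is not a first child, put $Y_u=h_u$ and $L_u=1$. The equations become (\ref{eq-tree}) on $\mathrm B$. The free inputs are the payloads, zeros, and the constants $y_v$ at the leaves of $\Tr$. By Lemma \ref{lem-decode}, the readout $Y_\rho$ determines $(c,y,\xi)$.

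We thus have a collector with period $2m_H=n^{O(\log\log n)}$. Lemma \ref{lem-assemble} yields the theorem with $O(Q)=O(\log n\,(\log\log n)^2)$ symbols.
\end{proof}

\section{Further Analysis of the Hypotheses}\label{sec-further}
Theorem \ref{thm-linear} shows that the rules in Theorem \ref{thm-main} must be nonlinear in general. We now show that neither hypothesis on the digraph can be dropped. Both bounds hold for arbitrary rules, reversible or not.

\subsection{The Degree Bound}
\begin{theorem}\label{thm-star}
Let $\Gr$ be the looped star in which $n-1$ leaves point to the center. Every $q$-valued network on $\Gr$ that is observable from the center has $q\ge(1-o(1))\ln n$.
\end{theorem}
\begin{proof}
Let $M=\mathrm{lcm}(1,\dots,q)$. The leaves are autonomous, so from time $q$ onward they have period $M$. Every trajectory therefore visits at most $B=q+qM$ states. The output is eventually periodic, and its preperiod and period add up to at most $B$. There are at most $B^2q^B\le q^{3B}$ such sequences. Observability gives $n\le3q(M+1)$. The prime number theorem, in the form $\ln M=(1+o(1))q$, completes the proof.
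\end{proof}

Hence the alphabet in Theorem \ref{thm-all}(a) is optimal up to a factor $O((\log\log n)^2)$.

\subsection{The Self-Loops}
Let $\Gr_k$ consist of a directed cycle $v_1\to\cdots\to v_{2k}\to v_1$ and $k$ further vertices $s_i$, with arcs $v_i\to s_i$, $s_i\to s_i$ and $s_i\to v_{k+i}$. All in-degrees and out-degrees are at most two, even when self-loops are counted. The digraph is strongly connected and covered by disjoint cycles, so it carries an expansive network over every large field \cite[Theorem 3.8]{BGT}. The next proof sorts vertices by their rules, an idea used for stars in \cite[Theorem 5.1]{BGT}.

\begin{theorem}\label{thm-noloop}
For every $q$ and all sufficiently large $k$, no $q$-valued network on $\Gr_k$ is observable from $v_{2k}$.
\end{theorem}
\begin{proof}
Let $o[t]=x_{v_{2k}}[t]$ and $\lambda_i[t]=x_{s_i}[t+i]$ for $t\ge0$. For $i\le k$, the value $x_{v_i}[t+i]$ is a fixed function of $o[t]$. Hence
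$$\lambda_i[t+1]=\varphi_i(\lambda_i[t],o[t])$$
for some map $\varphi_i:A^2\to A$. For every map $\varphi:A^2\to A$, let $\pi_\varphi[t]:A\to A$ be obtained by applying $\varphi(\cdot,o[0]),\dots,\varphi(\cdot,o[t-1])$ in this order. The family $\pi[t]=(\pi_\varphi[t])_\varphi$ is determined by the past output. It lies in a finite set $\Gamma$ that depends only on $q$, and $\lambda_i[t]=\pi_{\varphi_i}[t](\lambda_i[0])$.

For $1\le i\le k$, the value $x_{v_{k+i}}[t+i+1]$ is a function of $x_{v_{k+i-1}}[t+i]$ and $\lambda_i[t]$. So $o[t+k+1]$ is a fixed function of $x_{v_k}[t+1]$ and $\lambda_1[t],\dots,\lambda_k[t]$. It follows that
$$o[t+k+1]=J\big(o[t+1-k],\pi[t]\big)\qquad(t\ge k-1),$$
where the map $J:A\times\Gamma\to A$ depends on the initial state but not on $t$. The whole output is thus determined by $J$ and $o[0],\dots,o[2k-1]$. There are at most $q^{2k+q|\Gamma|}$ outputs and $q^{3k}$ initial states. Observability fails when $k>q|\Gamma|$.
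\end{proof}

\section{Conclusion}
On looped digraphs of bounded in-degree, the reachability condition of structural observability is sufficient over an alphabet that does not grow with the network, and the observation time is polynomial. If the digraph is strongly connected, the trajectory of any one agent can be made to reveal the whole initial state. For these digraphs, the growing alphabets of the known designs are a cost of linearity. For looped digraphs of arbitrary degree with prescribed sensors, the worst-case cost is $(1+o(1))\log_2\log_2n$ bits per agent.

Two questions are left open. The best alphabet size in Theorem \ref{thm-main}(a) lies between $(1-o(1))\ln\Delta$ and $\Delta^{O(1)}$, and we do not know its order. We also do not know whether a polylogarithmic alphabet suffices for all digraphs that satisfy Lin's conditions but are not looped.

\section*{Appendix: The Proof of Lemma \ref{lem-place}}
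The height of a vertex is its largest distance from a leaf below it. We use the long-path decomposition \cite{BFC}. Every non-leaf vertex chooses a child of largest height, and the chosen arcs split the tree into disjoint \emph{long paths}. Each long path starts at a leaf, and the heights along it are $0,1,2,\dots$.

Call $v$ \emph{special of Type I} if its height is a positive multiple of $H$. Otherwise call it \emph{special of Type II} if it has at least two children of height at least $H$. Every special vertex has height at least $H$. The subtrees that remain when the special vertices are deleted are called \emph{pieces}.

\emph{Step 1: two properties of pieces.} A downward path in a piece has at most $2H-1$ vertices. Indeed, at most $H$ of them have height below $H$. If a vertex of the piece has a child of height at least $H$, that child is its only such child, so their heights differ by one. The remaining vertices of the path therefore have consecutive heights, none divisible by $H$, and there are at most $H-1$ of them.

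Moreover, at most one special vertex has its parent in a given piece. If there were two, neither would be an ancestor of the other, since the piece is connected. Their lowest common ancestor would lie in the piece and have two children of height at least $H$, which is impossible.

\emph{Step 2: the ranking.} For a vertex $v$ of a piece, let $r(v)$ be one plus its height within that piece. Then $r(v)<2H$. Join each special vertex to its nearest special proper ancestor, if it has one, to form a forest $\Tr^*$. Rank $\Tr^*$ with the values $2H+1,\dots,3H$.

Let $U$ be a connected subgraph of the tree. If $U$ lies in a piece, its top vertex is the only one of largest rank. Otherwise, consider two consecutive special vertices on a path in $U$. Either they are adjacent, or the path between them runs through one piece. In the second case, Step 1 shows that one of them is above the piece and the other is below it. In both cases they are adjacent in $\Tr^*$. Hence the special vertices of $U$ form a connected subgraph of $\Tr^*$, and exactly one of them has largest rank. So $r$ is a ranking.

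\emph{Step 3: the counters.} For integers $1\le a\le b<2a$, let $\mathsf K_{a,b}$ be $\mathsf K(e,\ell)$ with
$$e=\lceil\log_3(2ad)\rceil,\qquad\ell=(b+1)d .$$
We have $1\le e\le ad<\ell\le2ad\le3^e$. Hence the parameters are admissible, and $\mathsf K_{a,b}$ ends with the blocks $a,\dots,b$. Call the cells before block $a$ its \emph{prefix}. The prefix has at most $3^e+ad\le7ad$ cells. To lay a prefix on a downward path at rate $\kappa$ means to put its last $\kappa$ cells on the top vertex, the preceding $\kappa$ cells on the next vertex, and so on until the cells run out.

\emph{Step 4: special vertices.} For a special vertex $v$ of rank $a\le3H$, take a copy of $\mathsf K_{a,a}$ and put block $a$ on $v$. Lay the prefix at rate $21d$ on a downward path of $H$ vertices that starts at a child of $v$, chosen as follows.
\begin{itemize}
\item For Type I, use the $H$ vertices directly below $v$ on its long path. These paths are disjoint for different vertices of Type I.
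\item For Type II, take a child of height at least $H$ that $v$ did not choose, and use the top $H$ vertices of its long path. Each long path is used in this way at most once.
\end{itemize}
Every vertex receives at most $42d$ prefix cells in this step.

\emph{Step 5: the remaining vertices.} Decompose each piece into its own long paths. Let $v_1,\dots,v_j$ be one of them, listed upward, so that $r(v_k)=k$. For each $a\in\{1,2,4,\dots\}$ with $a\le j$, take a copy of $\mathsf K_{a,b}$ with $b=\min\{2a-1,j\}$. Put its block $k$ on $v_k$ for $a\le k\le b$. If $a=1$, put the prefix on $v_1$. If $a\ge2$, lay the prefix at rate $14d$ on $v_{a-1},\dots,v_{a/2}$. These paths are disjoint for different $a\ge2$. Every vertex therefore receives at most $7d+14d=21d$ prefix cells in this step.

Properties (1) and (2) hold by construction. Each vertex holds its own block of $d$ cells and at most $63d$ prefix cells, which proves (3).\hfill$\square$

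\end{document}
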